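\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Reach}{\texttt{Reach}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Learner for All: A Shared RKHS of Value Functions\\ Suffices for Cross-Domain Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

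\begin{abstract}
In-context reinforcement learning seeks one learner that acts well in a new domain after reading its own experience there. He et al.\ proposed that domains can be handled together when their value functions lie in a common \textbf{Reproducing Kernel Hilbert Space} (RKHS). They studied policy evaluation and left control open. We determine when this hypothesis makes control statistically possible. We assume only that the action-value functions of all policies lie in a ball of the RKHS, with no simulator, coverage condition or Bellman closure. A single learner finds an $\varepsilon$-optimal policy in every such domain of horizon $H$ within $\mathrm{poly}(H,1/\varepsilon)$ episodes \textbf{if and only if} bandits with the same kernel are polynomially learnable. With $A$ actions and effective dimension $d$, our learner uses $\Ot(H^3d\min\{d,\log A\}/\varepsilon^2+\mathrm{poly}(d,H)/\varepsilon)$ episodes. For linear features, the first term matches the bandit lower bounds in $d$ and $\varepsilon$, and it replaces the $d^7/\varepsilon^2$ of Weisz, Gy\"orgy and Szepesv\'ari. We also prove that a second term of order at least $d^{3/2}/\varepsilon$, up to logarithms, is unavoidable. The learner is not computationally efficient.
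\end{abstract}

\section{Introduction}

An in-context reinforcement learning (RL) agent is a fixed map from interaction histories to actions. Before asking how to train such a map, one should know which families of domains a single map can serve, and how much context it needs.

He et al.~\cite{he} suggest an answer: the domains should have their value functions in one RKHS. They show that a non-linear transformer can run kernel temporal-difference (TD) learning, and they present this as a step toward universal policies. The hypothesis is attractive because it concerns only values, so the domains may have very different dynamics.

For control, this freedom is the difficulty. The agent must collect its own context. The usual way to explore is to propagate an uncertainty bonus backward by regression, which requires the expected bonus at the next state to lie in the RKHS. An assumption on values gives no such guarantee. For $d$ linear features, Weisz et al.~\cite{wgs} overcame this obstacle with a sample complexity of order $d^7/\varepsilon^2$, whereas a bandit needs $d^2/\varepsilon^2$. Their result transfers to an RKHS by truncation only if the spectrum decays very quickly.

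In this work, we characterize the kernels for which the hypothesis yields polynomial-sample control. We also show that, at high accuracy in finite dimension, it costs no more than a bandit in $d$ and $\varepsilon$, up to logarithms.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Control from value functions alone.} We give one learner for all domains whose value functions share an RKHS. Its leading term has the bandit dependence on dimension and accuracy (Theorem~\ref{thm:main}).
\item \textbf{A necessary and sufficient condition.} Polynomial-sample control is possible exactly when the information gain of the kernel is $O(n^\alpha)$ for some $\alpha<1$ (Theorem~\ref{thm:iff}).
\item \textbf{Exploration without Bellman closure.} We construct a procedure that reaches the states where the action matters, although it is never told which states these are (Lemma~\ref{lem:reach}).
\item \textbf{A separation from bandits.} Already at horizon two, the bandit term alone is not enough (Theorem~\ref{thm:lower}).
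\end{itemize}

\section{Related Works}

\textbf{In-context reinforcement learning.} Transformers can implement functional gradient descent~\cite{cheng} and several forms of TD learning~\cite{wang,he,xie}. They can also implement known control algorithms, including optimistic methods~\cite{lin}, SARSA and actor-critic~\cite{liang}, and soft Q-learning~\cite{mo}. These works start from an algorithm. We ask whether a suitable algorithm exists under the hypothesis of~\cite{he}.

\textbf{Kernel-based reinforcement learning.} Duan et al.~\cite{duan} give optimal rates for kernel policy evaluation. Guarantees for control typically place the transition densities, or the image of the Bellman operator, in the RKHS~\cite{yang,vo,kayal}. Vakili~\cite{vakili} surveys that model, and Hu and Simchi-Levi~\cite{hu} study minimax regret for Sobolev kernels. On low-dimensional inputs one can also discretize~\cite{sinclair}. The cost is then a covering number of the inputs, which for a general kernel can be exponential in the effective dimension.

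\textbf{Value realizability.} Linearity of the optimal action-value function alone does not allow polynomial-sample control~\cite{was}. Linearity for all policies does, given a simulator~\cite{lsw}. Weisz et al.~\cite{wgs} removed the simulator, and Mhammedi~\cite{mhammedi} gave an oracle-efficient algorithm. In these finite-dimensional settings a uniform approximation error is amplified by about $\sqrt d$ in the worst case~\cite{du20,lsw}. This limits every approach to kernels that keeps only the size of the truncation error.

The closest work is~\cite{wgs}. From it we take the idea of ignoring states where all actions have similar values, the observation in Lemma~\ref{lem:backup}, and the idea of checking linearity on data. We also use backward policy search~\cite{psdp}, elimination by average Bellman error~\cite{olive}, the critical information gain~\cite{du21}, and determinant doubling~\cite{aps}. Buying coverage at a cost of order $1/\varepsilon$ follows work on linear MDPs~\cite{wagenmaker}. The new ingredients are the audit and the covering argument in Appendix~\ref{app:reach}, which leave no truncation error to be amplified.

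\section{Settings}

\textbf{Reinforcement Learning.} A \emph{domain} is a Markov decision process with horizon $H$, standard Borel state spaces $\cS_1,\dots,\cS_H$, a finite set of $A\ge2$ actions, and a fixed initial distribution. Rewards are random and lie in $[0,1/H]$, so returns lie in $[0,1]$. Policies are Markov and may be randomized. We write $Q^\pi_h$ and $V^\pi_h$ for the value functions, $J(\pi)$ for the expected return, and a star for optimal values. We use the performance difference identity
\begin{equation}\label{e:pdl}
J(\pi')-J(\pi)=\sum_{h=1}^H\E_{\pi'}\bigl[Q^\pi_h(s_h,a_h)-V^\pi_h(s_h)\bigr].
\end{equation}

\textbf{In-Context Learner.} Fix a kernel $\kappa$ on a set $\cX$, with separable RKHS $\cH$ and feature map $\phi$ satisfying $\|\phi\|\le B$, where $B\ge1$. Each domain embeds its state-action pairs measurably into $\cX$. We write $\phi(s,a)$ for the resulting feature and $w(s,a)=\ip{w}{\phi(s,a)}$ for $w\in\cH$.

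On reaching a state, the learner sees only its $A$ embedded points. A \emph{learner} maps the history of points, actions and rewards to the next action, and outputs a policy after a fixed number of episodes. It may depend on $\kappa$, $H$, $A$, the accuracy $\varepsilon\in(0,1)$ and the failure probability $\delta\in(0,1)$. It knows nothing else about the domain.

\begin{assumption}[Shared RKHS]\label{as}
For every policy $\pi$ and step $h$, there is $w\in\cH$ with $\|w\|\le1$ such that $Q^\pi_h(s,a)=w(s,a)$ for all $s\in\cS_h$ and all $a$.
\end{assumption}

Any other radius can be absorbed into $\kappa$.

\textbf{Effective Dimension.} Define the information gain and the effective dimension by
\[
\Gamma(n)=\sup_\mu\log\det\bigl(I+n\,\E_\mu[\phi\otimes\phi]\bigr),
\qquad
d(\eta)=\min\{N\in\{1,2,\dots\}:\Gamma(N/\eta^2)\le N\},
\]
where $\mu$ ranges over probability measures on $\cX$. By concavity, $\Gamma(n)/n$ is non-increasing. Hence $\Gamma(N/\eta^2)\le N$ for every real $N\ge d(\eta)$.

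Let $\rk(\eta)$ be the least dimension of a subspace of $\cH$ that lies within distance $\eta$ of every $\phi(x)$. Lemma~\ref{lem:dim} shows that $d$ and $\rk$ agree up to a logarithm and a constant change of scale.

\section{The In-Context Control Procedure}

\paragraph{Notation.} Set
\begin{gather*}
\iota=\log\frac{16H}{\varepsilon\delta},\qquad
d_0=d\Bigl(\frac{\varepsilon}{128H}\Bigr),\qquad
D=d_0+\iota,\qquad
\lambda=\min\{d_0,\log A\}+\iota,\\
v=\frac{\varepsilon}{16H\sqrt\lambda},\qquad \tau=\frac{v}{100H}.
\end{gather*}
Exploration uses the effective dimension at three finer scales, $d_i=d(\eta_i)$, where
\[
\eta_1=\frac{\tau^2}{16},\qquad
\eta_2=\frac{\tau^3}{128Hd_1^{3/2}},\qquad
\eta_3=\frac{\eta_2}{\sqrt{d_2}}.
\]
Thus $d_0\le d_1\le d_2\le d_3$, and we suppose that these numbers are finite. The notation $\Ot$ hides powers of logarithms of $B$, $H$, $d_3$, $1/\varepsilon$ and $1/\delta$.

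\paragraph{Exploration.} Fix a default action $a_0$. The states at which it must be abandoned form the set
\[
\cL_h=\{s\in\cS_h:V^\star_h(s)-Q^\star_h(s,a_0)\ge2\tau\}.
\]
The learner does not know $\cL_h$. The next lemma, proved in Appendix~\ref{app:reach}, lets it compete with every policy that reaches a given target inside $\cL_h$.

\begin{lemma}[Reaching a target]\label{lem:reach}
Let Assumption~\ref{as} hold, and let $\psi:\cS_h\to[0,1]$ be a given function of the observed points. There is a procedure $\Reach(h,\psi)$ that ignores rewards and uses $\Ot(H^5d_1^2d_2^2d_3/v)$ episodes. With probability at least $1-\delta/(8HD)$, it either returns a policy $\pi$ with $\E_\pi\psi(s_h)\ge v/2$, or correctly reports that
\begin{equation}\label{e:cert}
\sup_\pi\E_\pi\bigl[\psi(s_h)\one\{s_h\in\cL_h\}\bigr]<v.
\end{equation}
\end{lemma}

\paragraph{Evaluation and improvement.} The learner builds its output $\hat\pi$ in stages $h=H,\dots,1$. Stage $h$ starts with an empty data set of pairs $(z_i,y_i)$, where $z_i$ is a state-action pair and $y_i$ is a return. For the current data, put
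\[
\Lambda=\lambda I+\sum_i\phi(z_i)\otimes\phi(z_i),\qquad
\sigma(s)=\max_a\|\phi(s,a)\|_{\Lambda^{-1}}.
\]
\begin{enumerate}
\item Call $\Reach(h,\min\{1,\sigma\})$. If it reports \eqref{e:cert}, go to step 3.
\item Otherwise, collect episodes as follows. Follow the returned policy up to $s_h$, play an action attaining the current $\sigma(s_h)$, and then follow $\hat\pi_{h+1},\dots,\hat\pi_H$. Store $(s_h,a_h)$ and the return from step $h$ on. Once $\det(\Lambda/\lambda)$ has at least doubled since the last call, go to step 1.
\item Let $\hat w=\Lambda^{-1}\sum_iy_i\phi(z_i)$. Let $\hat\pi_h(s)$ maximize $\hat w(s,\cdot)$ if
\[
\max_a\hat w(s,a)-\hat w(s,a_0)>4\sqrt\lambda\,\sigma(s),
\]
and let $\hat\pi_h(s)=a_0$ otherwise.
\end{enumerate}
The learner aborts if a stage stores $\bar n=\lfloor64D/v^2\rfloor$ pairs.

\subsection{Main Theoretical Results}

\begin{theorem}[One learner for all domains]\label{thm:main}
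In every domain satisfying Assumption~\ref{as}, the learner outputs $\hat\pi$ with $J(\hat\pi)\ge J^\star-\varepsilon$ with probability at least $1-\delta$. Its number of episodes is at most
\[
2^{14}\,\frac{H^3(d_0+\iota)(\min\{d_0,\log A\}+\iota)}{\varepsilon^2}
+\Ot\Bigl(\frac{H^7d_3^{13/2}}{\varepsilon}\Bigr).
\]
\end{theorem}

\begin{theorem}[The kernels that permit control]\label{thm:iff}
For a fixed bounded kernel, the following are equivalent.
\begin{enumerate}
\item[(a)] Some learner is $\varepsilon$-optimal with probability $1-\delta$ in all domains satisfying Assumption~\ref{as}, after $\mathrm{poly}(H,1/\varepsilon,\log(1/\delta))$ episodes.
\item[(b)] Some learner is $\varepsilon$-optimal with probability $3/4$ in all such domains with $H=1$ and one state, after $\mathrm{poly}(1/\varepsilon,\log A)$ episodes.
\item[(c)] $\rk(\eta)\le\mathrm{poly}(1/\eta)$.
\item[(d)] $\Gamma(n)=O(n^\alpha)$ for some $\alpha<1$.
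\end{enumerate}
\end{theorem}

\paragraph{Discussion.} For a kernel of rank $d$, Theorem~\ref{thm:main} gives
\[
\Ot\bigl(H^3d\min\{d,\log A\}/\varepsilon^2+H^7d^{13/2}/\varepsilon\bigr)
\]
episodes. Bandits already need $\Omega(d/\varepsilon^2)$ episodes when $A=d$~\cite{mt}, and $\Omega(d^2/\varepsilon^2)$ with large action sets~\cite{wagenmaker}. So in both regimes the first term is optimal in $d$ and $\varepsilon$, up to logarithms. With per-step rewards in $[0,1]$, our bound becomes $\Ot(H^6d^2/\varepsilon^2+H^9d^{13/2}/\varepsilon)$ transitions. This improves the $\Ot(H^{11}d^7/\varepsilon^2)$ of~\cite{wgs} at every accuracy $\varepsilon\le H$.

For the exponential attention kernel of~\cite{he} on a bounded subset of $\R^k$, Taylor truncation gives $\rk(\eta)=O(\log^k(2/\eta))$. The bound is then $H^3/\varepsilon^2+H^7/\varepsilon$, up to logarithmic factors. For a kernel with uniformly bounded eigenfunctions and eigenvalues $O(i^{-\beta})$, we have $\rk(\eta)=O(\eta^{-2/(\beta-1)})$, so every $\beta>1$ is covered. By comparison, this estimate makes the amplified truncation error $\eta\sqrt{\rk(\eta)}$ vanish only for $\beta>2$.

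The guarantee holds domain by domain. Hence, for any pretraining distribution over such domains, a learner that maximizes the expected final return with the same budget has expected suboptimality at most $\varepsilon+\delta$. Conversely, if (c) fails, no transformer of any size has the guarantee in (a).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We bound the number of episodes, then the regression error, and then the loss.

\paragraph{Number of episodes.} We have $\bar n/\lambda\le D(128H/\varepsilon)^2$ and $D\ge d_0$. So throughout a stage,
\begin{equation}\label{e:logdet}
\log\det(\Lambda/\lambda)\le\Gamma(\bar n/\lambda)\le D.
\end{equation}
A stage therefore makes at most $1+D/\log2\le2D$ calls and stores at most $\bar n$ pairs. With Lemma~\ref{lem:reach}, this gives the stated count. All calls are correct with probability at least $1-\delta/4$.

Next we show that the learner does not abort. Let $X_i=\min\{1,\sigma(s_h)^2\}$ in the $i$-th data episode of stage $h$, computed before the update. Since $\min\{1,x\}\le2\log(1+x)$, \eqref{e:logdet} gives $\sum_iX_i\le2D$. Until the determinant doubles, $\Lambda$ is at most twice its value at the last call. If that call was correct, Jensen's inequality gives $\E[X_i\mid\text{past}]\ge v^2/8$.

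Any $X\in[0,1]$ satisfies $\E e^{-X}\le e^{-\E X/2}$. By Ville's inequality, with probability at least $1-e^{-\iota}$,
\[
\tfrac12\sum_i\E[X_i\mid\text{past}]\le\sum_iX_i+\iota\le3D.
\]
On these events the stage stores at most $48D/v^2<\bar n$ pairs.

\paragraph{Regression error.} The function $Q^{\hat\pi}_h$ is determined before stage $h$. Let $w$ represent it, with $\|w\|\le1$. Steps 1 and 2 never consult what happens after $(s_h,a_h)$ in a data episode. So, given the earlier stages and all the $z_i$, the errors $e_i=y_i-w(z_i)$ are independent and centered, and each lies in an interval of length one. We have
\[
\hat w-w=\Lambda^{-1}\Bigl(\sum_ie_i\phi(z_i)-\lambda w\Bigr).
\]
The term $\lambda w$ contributes at most $\sqrt\lambda\,\sigma(s)$ at any $(s,a)$. We claim that, for each fixed $s$, the noise also contributes at most $\sqrt\lambda\,\sigma(s)$ at all actions, with probability at least $1-e^{-\iota}$.

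Suppose $\lambda=\log A+\iota$. The coefficients $\ip{\phi(s,a)}{\Lambda^{-1}\phi(z_i)}$ have Euclidean norm at most $\sigma(s)$. Hoeffding's inequality bounds the failure probability by $2Ae^{-2\lambda}\le e^{-\iota}$.

Suppose instead $\lambda=D$. The self-normalized bound \cite[Theorem~1]{aps}, for $\frac12$-sub-Gaussian noise, states that with probability at least $1-e^{-\iota}$,
\[
\Bigl\|\sum_ie_i\phi(z_i)\Bigr\|_{\Lambda^{-1}}^2\le\tfrac14\log\det(\Lambda/\lambda)+\tfrac12\iota.
\]
By \eqref{e:logdet}, this is at most $\lambda$, which proves the claim.

Call $s\in\cS_h$ \emph{bad} if stage $h$ is completed and $\max_a|\hat w(s,a)-w(s,a)|>2\sqrt\lambda\,\sigma(s)$. Each fixed state is bad with probability at most $e^{-\iota}$.

\paragraph{Loss.} Let $\psi_h=\min\{1,\sigma\}$ at the end of stage $h$. If $s$ is not bad, step 3 ensures
\[
V^{\hat\pi}_h(s)\ge Q^{\hat\pi}_h(s,a_0)
\qquad\text{and}\qquad
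\max_aQ^{\hat\pi}_h(s,a)-V^{\hat\pi}_h(s)\le8\sqrt\lambda\,\psi_h(s).
\]
Let $\pi^\circ$ play an optimal action on $\cL_h$ and $a_0$ elsewhere. By \eqref{e:pdl}, $J^\star-J(\pi^\circ)\le2H\tau\le\varepsilon/4$. By \eqref{e:pdl} and \eqref{e:cert},
\[
J(\pi^\circ)-J(\hat\pi)\le8\sqrt\lambda\,Hv+\sum_h\mathbb P_{\pi^\circ}(s_h\text{ is bad}).
\]
The first term equals $\varepsilon/2$. Since $\pi^\circ$ does not depend on the data, the sum has expectation at most $He^{-\iota}=\varepsilon\delta/16$. It exceeds $\varepsilon/4$ with probability at most $\delta/4$. The total failure probability is at most $\delta/4+He^{-\iota}+\delta/4\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
By Lemma~\ref{lem:dim}, (c) is equivalent to $d(\eta)\le\mathrm{poly}(1/\eta)$. By the definition of $d$, so is (d). Under this condition, $d_0,d_1,d_2,d_3$ are in turn polynomial in $H$, $1/\varepsilon$ and $\log(1/\delta)$, so Theorem~\ref{thm:main} gives (a). Clearly (a) implies (b).

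Assume (b), and fix $\eta\in(0,1)$. Call a finite set $F\subseteq\cX$ \emph{independent} if each of its features is at distance at least $\eta$ from the span of the others. Take such an $F$ as the set of arms. For each $x\in F$, the reward that equals $\eta$ at $x$ and zero at the other arms satisfies Assumption~\ref{as}. For uniformly random $x$, a learner with $n$ pulls is $\eta/3$-optimal with probability at most $(n+1)/|F|$. Thus $|F|\le\mathrm{poly}(1/\eta,\log|F|)$, and so $|F|\le\mathrm{poly}(1/\eta)$.

For any finite $F$ with Gram matrix $K_F$, let $\mathrm{vol}(F)=\det(K_F/\eta^2)$, with $\mathrm{vol}(\emptyset)=1$. Removing a point that violates independence does not decrease the volume. Hence the supremum of the volume equals its supremum over independent sets, which is finite. Choose an independent $F$ whose volume exceeds a quarter of the supremum. Adding a point at distance $t$ from its span multiplies the volume by $t^2/\eta^2$, so $t<2\eta$. Therefore $\rk(2\eta)\le|F|$, which gives (c).
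\end{proof}

\section{Limitations}

\textbf{The second term.} The cost of exploration cannot be absorbed into the bandit term at every accuracy. We prove the following in Appendix~\ref{app:lower}.

\begin{theorem}[Control is harder than bandits]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\varepsilon\le1/16$, $A=\lceil d^2/\varepsilon\rceil$ and $d\ge C\log A$. Take $H=2$ and the linear kernel on the ball of radius $Cd^{3/2}$ in $\R^{d+2}$. A learner that is $\varepsilon$-optimal with probability $3/4$ in all domains satisfying Assumption~\ref{as} needs at least $c\,d^{3/2}/(\varepsilon\sqrt{\log A})$ episodes.
\end{theorem}

For constant $\varepsilon$, a bandit with these parameters needs only $\Ot(d)$ episodes \cite[Chapter~22]{ls}. The construction uses the fact that the learner sees features only at visited states. The correct power of $d$ in the second term lies between $3/2$ and $13/2$, and we do not determine it. For slowly decaying spectra our second term dominates, so there we claim a polynomial rate and not an optimal one. We also do not claim that the powers of $H$ are optimal.

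\textbf{Computation.} Rewards enter the learner only through kernel ridge regression, the kind of computation that non-linear attention is known to perform~\cite{cheng,he}. The procedure $\Reach$, however, searches a net of exponential size. We do not show that a transformer of polynomial size can implement it.

\section{Discussion}

The proposal of He et al.~\cite{he} extends from evaluation to control as a statement about information. If the value functions of all policies share an RKHS, then one learner serves all domains with polynomial context, provided that the same is true for bandits. In finite dimension and at high accuracy, the freedom in the dynamics affects the dependence on $d$ only in a lower-order term. It remains open whether this leading term can be attained with polynomial computation.

\appendix

\section{Construction Lemmas}

\subsection{Dimension and Backups}

Let $\cK$ be the set of vectors $\E[\omega\,\phi(x)]$, where $(\omega,x)$ is any random element of $[-1,1]\times\cX$.

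\begin{lemma}[Effective dimension]\label{lem:dim}
Let $\eta\in(0,1]$ and $R>0$, and write $N=d(\eta)$. In (a) and (b), suppose that $N$ is finite.
\begin{enumerate}
\item[(a)] There are no $x_1,\dots,x_N\in\cK$ and $u_1,\dots,u_N\in\cH$ such that, for all $t$ and all $i<t$,
\[
\|u_t\|\le R,\qquad\ip{u_t}{x_t}\ge2R\eta,\qquad|\ip{u_t}{x_i}|\le R\eta/\sqrt N.
\]
\item[(b)] We have $\rk(2\eta)<N$. The ball of radius $R$ in $\cH$ contains a $5R\eta$-net of itself, in the supremum norm on $\cX$, of size at most $(1+2B/\eta)^N$.
\item[(c)] With $r=1+\rk(\eta/2)$, we have $N=O(r\log(2Br/\eta))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\Sigma_t=I+\eta^{-2}\sum_{i<t}x_i\otimes x_i$. Then $\|u_t\|_{\Sigma_t}^2\le2R^2$, so Cauchy--Schwarz gives $\|x_t\|_{\Sigma_t^{-1}}^2\ge2\eta^2$. Hence $\log\det\Sigma_{N+1}\ge N\log3>N$. But each $x_i\otimes x_i$ is dominated by some $\E_{\mu_i}[\phi\otimes\phi]$. So $\log\det\Sigma_{N+1}\le\Gamma(N/\eta^2)\le N$, a contradiction.

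(b) Repeatedly choose a feature at distance at least $2\eta$ from the span of those already chosen. Apply (a) with $R=1$, taking the normalized residuals as the $u_t$. The process stops after fewer than $N$ choices, at a subspace within $2\eta$ of every feature. If two elements of the ball have projections on this subspace within $R\eta/B$ of each other, they differ by at most $R\eta+4R\eta$ on $\cX$. A maximal separated set of projections gives the net, and the volume bound gives its size.

(c) Split $\cH$ into an approximating subspace and its orthogonal complement. Fischer's determinant inequality and $\log\det(I+M)\le\operatorname{tr}M$ give $\Gamma(n)\le r\log(1+nB^2)+n\eta^2/4$. The claim follows from the definition of $d(\eta)$.
\end{proof}

The \emph{range} of a function $Q$ at a state $s$ is $\max_aQ(s,a)-\min_aQ(s,a)$. The next observation is due to~\cite{wgs}. We include its short proof.

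\begin{lemma}[Backups from states where actions matter]\label{lem:backup}
Consider any bounded rewards and steps $j<k$. Suppose that every $Q^\pi_j$ is represented by an element of norm at most $R$. Let $\tilde\pi$ be a policy, and let $\chi:\cS_k\to[0,1]$ vanish wherever $Q^{\tilde\pi}_k$ has range less than $t>0$. Then, for every policy $\pi$, the function
\[
(s,a)\mapsto\E_\pi[\chi(s_k)\mid s_j=s,\ a_j=a]
\]
is represented by an element of norm at most $2R/t$.
\end{lemma}

\begin{proof}
Let $\rho(s)$ be the range of $Q^{\tilde\pi}_k$. Define policies $\pi^+$ and $\pi^-$ that follow $\pi$ before step $k$ and $\tilde\pi$ after it. At step $k$, $\pi^-$ plays a minimizer of $Q^{\tilde\pi}_k(s,\cdot)$. The policy $\pi^+$ plays a maximizer with probability $t\chi(s)/\rho(s)$, where $0/0=0$, and the minimizer otherwise. Then $Q^{\pi^+}_j-Q^{\pi^-}_j$ is $t$ times the displayed function.
\end{proof}

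\subsection{Construction of \texttt{Reach}}\label{app:reach}

Each candidate in the search guesses where actions matter. For a correct guess, Lemma~\ref{lem:backup} says that every function supported there has a linear backup. We audit this prediction on the data. A candidate is audited before its own data are collected, so its own audit does not control its error on those data. We will show that, for most candidates, the guessed set is covered by the sets of a few \emph{later} candidates, whose audits do include those data.

\paragraph{Parameters.} Put
\[
R_0=\frac4\tau,\quad
\tau'=\frac{\tau}{2\sqrt{d_1}},\quad
R_1=\frac{4R_0}{\tau'},\quad
\zeta=\frac{1}{10^4H\sqrt{d_2}},\quad
b=\frac{v}{Hd_1},\quad
\xi=\frac{\zeta v}{H},\quad
N=2Hd_2.
\]
These satisfy $5R_0\eta_3\le\xi\le\tau'/4$. By Lemma~\ref{lem:dim}(b), the ball of radius $R_0$ contains a $\xi$-net $\cW$ with $\log|\cW|=\Ot(d_3)$. For $w\in\cW$, define
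\[
G_w(s)=\max_aw(s,a)-w(s,a_0),\qquad
L(w)=\{s:G_w(s)\ge\tau\},
\]
and let $L'(w)\supseteq L(w)$ be the set of states at which $w$ has range at least $\tau'$. The rule $\pi_w$ plays a maximizer of $w(s,\cdot)$ on $L(w)$ and plays $a_0$ elsewhere.

\paragraph{Candidates.} A candidate is a tuple $f=(w_1,\dots,w_h,c)$, where $w_j\in\cW$ and $c\in[v,1]$ is a power of two. It defines
\[
\chi^f_k=\min\{1,G_{w_k}\}\one_{L(w_k)}\quad(k<h),\qquad
\chi^f_h=c\,\psi\,\one_{L(w_h)},\qquad
Y^f_j=\sum_{k=j+1}^h\chi^f_k(s_k).
\]
For $0\le j<h$, the policy $P^f_j$ uses $\pi_{w_1},\dots,\pi_{w_j}$ and then always plays $a_0$. The policy $P_0=P^f_0$ does not depend on $f$.

\paragraph{Tests.} For $w\in\cW$, let $\cT(w)$ consist of all functions
\[
\chi^f_k\cdot\one\bigl\{s\in L'(w)\setminus\bigl(L'(w^1)\cup\dots\cup L'(w^l)\bigr)\bigr\},
\]
where $f$ is any candidate, $k\le h$, $0\le l<d_1$ and $w^1,\dots,w^l\in\cW$. The union $\cT=\bigcup_w\cT(w)$ contains every $\chi^f_k$, and $\log|\cT|=\Ot(d_1d_3)$.

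\paragraph{Probes.} A \emph{batch} consists of
\[
m=\Bigl\lceil\frac{3}{\zeta^2b}\log\frac{96H^3D(NH+1)|\cT|}{\delta}\Bigr\rceil
\]
fresh episodes of one policy. Given batches from $P^f_{j-1}$ and $P^f_j$, with empirical means $\Eh_{j-1}$ and $\Eh_j$, the \emph{probe} at step $j$ consists of
\[
x=\Eh_j[\phi(s_j,a_j)-\phi(s_j,a_0)],\qquad
\Delta F=\Eh_jF-\Eh_{j-1}F,\qquad
MF=\Eh_jF+\Eh_{j-1}F.
\]
Here $F$ is any function of the trajectory. Note that $x/2\in\cK$.

\paragraph{Procedure.} First draw one batch from $P_0$. In each of at most $N$ rounds, look for a candidate $f$ that meets three conditions.
\begin{enumerate}
\item[(C1)] \emph{Optimism.} The mean of $Y^f_0$ on the first batch is at least $0.9v$.
\item[(C2)] \emph{Consistency.} For each $j$, every stored probe at step $j$ satisfies $MY^f_j\le5v$ and $|\ip{w_j}{x}-\Delta Y^f_j|\le20\zeta v$.
\item[(C3)] \emph{Audit.} For all $1\le j<k\le h$ and $\chi\in\cT(w_k)$, there is $g\in\cH$ with $\|g\|\le R_1$ such that every stored probe at step $j$ satisfies
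\[
|\ip gx-\Delta\chi(s_k)|\le3\zeta\bigl(2b+M\chi(s_k)\bigr).
\]
\end{enumerate}
If there is no such candidate, report \eqref{e:cert}. Otherwise draw a batch from each of $P^f_0,\dots,P^f_{h-1}$. If the mean of $\psi(s_h)$ on the last batch is at least $0.6v$, return $P^f_{h-1}$. If not, the round \emph{fails}: store the probes at steps $1,\dots,h-1$ and continue. If all $N$ rounds fail, report \eqref{e:cert}.

\begin{proof}[Proof of Lemma~\ref{lem:reach}]
The procedure uses at most $(NH+1)m=\Ot(H^5d_1^2d_2^2d_3/v)$ episodes. We show that, on a good event, any answer given during a round is correct, and that the $N$ rounds cannot all fail.

\paragraph{Step 1: a reference candidate.} Suppose that \eqref{e:cert} is false. Choose $w^\circ_h\in\cW$ within $\xi$ of $Q^\star_h$. Then $\cL_h\subseteq L(w^\circ_h)$, and $Q^\star_h$ has range at least $\tau/2$ on $L(w^\circ_h)$. Choose a power of two $c^\circ\in[v,1]$ so that $\chi^\circ=c^\circ\psi\one_{L(w^\circ_h)}$ satisfies
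\begin{equation}\label{e:opt}
v\le\sup_\pi\E_\pi\chi^\circ(s_h)<2v.
\end{equation}
Consider the \emph{auxiliary problem} whose only reward is $\chi^\circ(s_h)$. By Lemma~\ref{lem:backup}, all its action-value functions at steps $j<h$ are represented with norm at most $R_0$.

For $j=h-1,\dots,1$, let $W_j$ be the auxiliary action-value function of the rules $\pi_{w^\circ_{j+1}},\dots,\pi_{w^\circ_{h-1}}$, and choose $w^\circ_j\in\cW$ within $\xi$ of $W_j$. This defines a candidate $f^\circ$. Each rule $\pi_{w^\circ_j}$ is within $\tau+2\xi$ of greedy for $W_j$. By \eqref{e:pdl}, these rules have auxiliary value at least $v-H(\tau+2\xi)$.

Since $W_k\in[0,1]$, the difference $W_k(s,\pi_{w^\circ_k}(s))-W_k(s,a_0)$ is within $2\xi$ of $\chi^{f^\circ}_k(s)$. Unrolling the Bellman equation along the default action gives
\begin{equation}\label{e:unroll}
\bigl|W_j(s,a)-\E_{P_0}[Y^{f^\circ}_j\mid s_j=s,\ a_j=a]\bigr|\le2H\xi=2\zeta v.
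\end{equation}
Here the conditional expectation refers to starting at $(s,a)$ in step $j$ and playing $a_0$ afterwards. The same unrolling from the initial state gives $\E_{P_0}Y^{f^\circ}_0\ge v-H\tau-4\zeta v\ge0.98v$.

\paragraph{Step 2: sampling.} For $\chi\in\cT$ and $j<k$, put $\bar\chi_{jk}(s,a)=\E_{P_0}[\chi(s_k)\mid s_j=s,\ a_j=a]$. Consider the following $[0,1]$-valued functions of a trajectory: $\psi(s_h)$; all $\chi(s_k)$; and $g(s_j,a_j)$ and $g(s_j,a_0)$, where $g$ is some $\bar\chi_{jk}$ or, if it is defined, $W_j$. There are at most $6H^2|\cT|$ of them, and they are fixed before the call.

By Bernstein's inequality, each such $F$ satisfies
\begin{equation}\label{e:conc}
|\Eh F-\E F|\le\zeta(b+\E F)
\end{equation}
on a fresh batch, except with probability $2e^{-m\zeta^2b/3}$. So, with probability at least $1-\delta/(8HD)$, \eqref{e:conc} holds for all these functions and all batches. We work on this event. Summing over steps gives, for every candidate,
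\begin{equation}\label{e:concY}
|\Eh Y^f_j-\E Y^f_j|\le\zeta(v+\E Y^f_j).
\end{equation}
By \eqref{e:conc}, any returned policy has $\E\psi(s_h)\ge v/2$.

\paragraph{Step 3: the reference candidate always passes.} Suppose again that \eqref{e:cert} is false. Condition (C1) for $f^\circ$ follows from Step 1 and \eqref{e:concY}.

For (C2), fix a probe at step $j$. The expectations of $W_j(s_j,a_j)$ and $W_j(s_j,a_0)$ are auxiliary values of policies, so both are at most $2v$ by \eqref{e:opt}. By \eqref{e:unroll}, they are within $2\zeta v$ of the expectations of $Y^{f^\circ}_j$ under the two policies of the probe. Hence $MY^{f^\circ}_j\le5v$. Adding the errors from rounding, from sampling $W_j$, from \eqref{e:unroll} and from sampling $Y^{f^\circ}_j$, we get
\[
|\ip{w^\circ_j}{x}-\Delta Y^{f^\circ}_j|\le2\xi+6\zeta v+4\zeta v+7\zeta v\le20\zeta v.
\]

For (C3), let $\chi\in\cT(w^\circ_k)$. On the support of $\chi$, the range of $W_k$ (or of $Q^\star_h$, if $k=h$) is at least $\tau'-2\xi\ge\tau'/2$. Apply Lemma~\ref{lem:backup} to the auxiliary problem (or to the original one, if $k=h$). It represents $\bar\chi_{jk}$ by some $g$ with $\|g\|\le R_1$. Let $\mu_1$ and $\mu_0$ be the expectations of $g(s_j,a_j)$ and $g(s_j,a_0)$ in a probe. They equal the expectations of $\chi(s_k)$ under its two policies. By \eqref{e:conc},
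\[
|\ip gx-\Delta\chi(s_k)|\le2\zeta(2b+\mu_0+\mu_1)\le\frac{2\zeta}{1-\zeta}\bigl(2b+M\chi(s_k)\bigr).
\]
Thus $f^\circ$ meets all three conditions in every round. If no candidate meets them, then \eqref{e:cert} is true.

\paragraph{Step 4: a failed round has a large drop.} Let $f$ be the candidate of a failed round, and put $J_j=\E_{P^f_j}Y^f_j$. By (C1), $v+J_0\ge1.9v/(1+\zeta)$. Since $\chi^f_h\le\psi$ and the round failed, $v+J_{h-1}\le1.6v/(1-\zeta)$. The ratio of these bounds exceeds $e^{1/6}$. So some $j\in\{1,\dots,h-1\}$ has $v+J_j\le e^{-1/(6H)}(v+J_{j-1})$, which implies
\begin{equation}\label{e:drop}
J_{j-1}-J_j\ge\frac{v+J_{j-1}}{7H}.
\end{equation}
Fix one such $j$ as the \emph{drop step} of the round.

The state $s_j$ has the same law under $P^f_{j-1}$ and $P^f_j$. Therefore
\[
J_{j-1}-J_j=\E_{P^f_j}\chi^f_j(s_j)+\E_{P^f_{j-1}}Y^f_j-\E_{P^f_j}Y^f_j.
\]
Each of the three expectations lies in $[0,J_{j-1}]$. The round's own probe at step $j$ also satisfies $\ip{w_j}{x}\ge\Eh_j\chi^f_j(s_j)$, by the definition of $\pi_{w_j}$. So \eqref{e:conc}, \eqref{e:concY} and \eqref{e:drop} give
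\begin{equation}\label{e:own}
\ip{w_j}{x}-\Delta Y^f_j\ge\Bigl(\frac1{7H}-3\zeta\Bigr)(v+J_{j-1}),
\qquad
2v+MY^f_j\le3(v+J_{j-1}).
\end{equation}

\paragraph{Step 5: most candidates are covered by later ones.} Suppose that all $N$ rounds fail, with candidates $f_t=(w^t_1,\dots,w^t_h,c^t)$. For each step $k\le h$, build a set $I_k$ by scanning $t=N,\dots,1$. Add $t$ if some state $s\in\cS_k$ lies in $L(w^t_k)$ but in none of the sets $L'(w^i_k)$ with $i$ already in $I_k$.

For such a $t$, put $y_t=\frac12\bigl(\phi(s,\pi_{w^t_k}(s))-\phi(s,a_0)\bigr)\in\cK$. Then
\[
\ip{w^t_k}{y_t}\ge\frac\tau2=2R_0\eta_1,
\qquad
|\ip{w^i_k}{y_t}|\le\frac{\tau'}2=\frac{R_0\eta_1}{\sqrt{d_1}}
\quad\text{for } i\in I_k,\ i>t.
\]
Lemma~\ref{lem:dim}(a) gives $|I_k|<d_1$.

Call a round \emph{covered} if it belongs to no $I_k$. At least $N-Hd_1\ge Hd_2$ rounds are covered. For a covered round $t$, the support of $\chi^{f_t}_k$ lies in the union of the sets $L'(w^i_k)$ with $i\in I_k$ and $i>t$. Assign each state to the first of these sets that contains it. This writes $\chi^{f_t}_k$ \emph{exactly} as a sum of fewer than $d_1$ tests, each in $\cT(w^i_k)$ for some $i>t$.

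Candidate $f_i$ passed (C3) when the probes of rounds $1,\dots,t$ were already stored. Let $j$ be the drop step of round $t$. Add the elements supplied by these audits, over all $k>j$ and all pieces. There are at most $Hd_1$ of them, and $Hd_1b=v$. We obtain $g_t$ with $\|g_t\|\le Hd_1R_1$ such that
\begin{equation}\label{e:fit}
|\ip{g_t}{x}-\Delta Y^{f_t}_j|\le3\zeta\bigl(2v+MY^{f_t}_j\bigr)
\end{equation}
for the step-$j$ probe of every round up to and including $t$.

\paragraph{Step 6: counting the rounds.} Some $d_2$ covered rounds share a drop step $j$. For each of them, let $x_t$ be the vector of its step-$j$ probe, and put $u_t=w^t_j-g_t$. Then
\[
\|u_t\|\le R_2:=2Hd_1R_1=64Hd_1^{3/2}/\tau^2,\qquad 2R_2\eta_2=\tau.
\]
By \eqref{e:own} and \eqref{e:fit},
\[
\ip{u_t}{x_t/2}\ge\frac v2\Bigl(\frac1{7H}-12\zeta\Bigr)\ge\tau.
\]
For an earlier round $i$ among them, (C2) and \eqref{e:fit} give
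\[
|\ip{u_t}{x_i/2}|\le\frac{20\zeta v+21\zeta v}{2}\le\frac{\tau}{2\sqrt{d_2}}=\frac{R_2\eta_2}{\sqrt{d_2}}.
\]
This contradicts Lemma~\ref{lem:dim}(a) at scale $\eta_2$. Hence the procedure answers during one of the $N$ rounds, and by Steps 2 and 3 its answer is correct.
\end{proof}

\section{A Hard Synthetic Environment}\label{app:lower}

This appendix proves Theorem~\ref{thm:lower}.

\paragraph{State space and transition dynamics.} Let $q=6\sqrt{\log A/d}$ and $\varepsilon'=16\varepsilon\le1$. For large $C$ we have $q\le1/4$. By Hoeffding's inequality for random sign vectors, there are unit vectors $e_a\in\R^d$, one per action, whose pairwise inner products are at most $q/2$ in absolute value. A domain is indexed by a hidden action $a^\star$ and a vector $\vartheta\in\R^d$. Put
\[
p(a)=\frac{\ip{e_a}{e_{a^\star}}+q/2}{1+q/2},
\]
so that $p(a^\star)=1$ and $p(a)\in[0,q]$ for every other action.

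Step 1 has one state and no reward. States at step 2 are pairs $(u,\nu)$. A \emph{rare} state has $u$ uniform on $\{\pm1\}^d$, drawn independently of $\nu$.
\begin{itemize}
\item Action $a^\star$ leads to a rare state with probability $\varepsilon'$. Then $\nu$ is a uniform sign.
\item Any other action $a$ leads to a rare state with probability $\varepsilon'q$. Then $\nu$ is a uniform sign with probability $p(a)/q$, and $\nu=0$ otherwise.
\item In all remaining cases the next state is $(0,0)$.
\end{itemize}

\paragraph{Rewards and features.} Give each action a sign $\mathrm{sg}(a)$, with both signs occurring. The reward at step 2 lies in $\{0,1/2\}$ and has mean $(1+\mathrm{sg}(a)\nu)/4$. With $K=51\sqrt d$ and $y=\ip\vartheta u+\nu$, the features are
\[
K(1,e_a,0)\ \text{ at step 1},\qquad
K\bigl(1,\mathrm{sg}(a)u,\mathrm{sg}(a)y\bigr)\ \text{ at step 2}.
\]
The mean reward at step 2 is linear in the features, since $\nu=y-\ip\vartheta u$. At step 1,
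\[
Q^\pi_1(a)=\tfrac14+\varepsilon'p(a)\,c^\pi,
\]
where $c^\pi\in[-1/4,1/4]$ does not depend on $a$. If $\|\vartheta\|\le200\sqrt d$, then Assumption~\ref{as} holds and all features have norm $O(d^{3/2})$. A policy that plays $a^\star$ at step 1 with probability at most $1/2$ loses at least $\varepsilon'(1-q)/8>\varepsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $a^\star$ uniformly, and independently draw $\vartheta\sim N(0,10^4I_d)$. For large $d$, the norm condition fails with probability at most $0.01$. Extend the learner arbitrarily to that case.

Let $m=\lfloor c_0d\rfloor$, and let $U$ be the matrix whose rows are the vectors $u$ to be used at the first $m$ rare visits. For a small absolute constant $c_0$ and large $d$, the least singular value of $U$ is at least $\sqrt d/2$ with probability at least $0.99$ \cite[Theorem~5.39]{vershynin}. Suppose that the learner uses $n\le m/(20\varepsilon'q)$ episodes.

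We generate the $i$-th rare visit from an independent uniform sign $\omega_i$. If $\nu_i$ is to be nonzero, set $\nu_i=\omega_i$. In either case, pay $(1+\mathrm{sg}(a)\omega_i)/4$ for action $a$. This gives the correct law. Let $\mathcal E$ be the event that the learner never plays $a^\star$ at step 1, makes at most $m$ rare visits, and outputs a policy giving $a^\star$ probability at most $1/2$.

\paragraph{Step 1: a null experiment.} Let every action lead to a rare state with probability $\varepsilon'q$, and show $y_i=\ip\vartheta{u_i}$ with no shift. The transcript is then independent of $a^\star$. So, for large $d$, the event $\mathcal E$ has probability at least
\[
1-\frac{n+1}{A}-\frac{n\varepsilon'q}{m}\ge0.9.
\]

\paragraph{Step 2: adding the shifts.} Now add $\nu_i$ to $y_i$ for $i\le m$. Set $\nu_i=0$ if the visit follows $a^\star$ or does not occur. Condition on all randomness except $\vartheta$. Then $\nu_i$ is a function of $y_1,\dots,y_{i-1}$.

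Write $10^4UU^\top=TT^\top$ with $T$ lower triangular. In the null experiment, $T^{-1}y$ is standard Gaussian. In the shifted experiment, its $i$-th coordinate is shifted by $(T^{-1}\nu)_i$, which depends only on the earlier coordinates. By the chain rule, on the singular value event, the Kullback--Leibler divergence between the two is
\[
\tfrac12\E\|T^{-1}\nu\|^2\le\frac{2m}{10^4d}.
\]
By Pinsker's inequality, the two experiments are within $0.02$ in total variation, including the failure of that event.

\paragraph{Step 3: the real experiment.} The shifted experiment agrees with the real one until the learner plays $a^\star$ at step 1 or makes rare visit $m+1$. So with probability at least $0.87$, the domain is admissible and $\mathcal E$ occurs. Hence there is an admissible domain in which the learner fails with probability greater than $1/4$. Finally, $m/(20\varepsilon'q)=\Omega\bigl(d^{3/2}/(\varepsilon\sqrt{\log A})\bigr)$.
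\end{proof}

\end{document}
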